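# Sharing Scheduling Costs under Release Dates: Tight Bounds for the Least Core

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schulz and Uhan studied the cooperative game in which a coalition pays for optimally scheduling its jobs on one machine. They gave a formula for a least core allocation and a fully polynomial time approximation scheme (FPTAS) for the least core value. Their results also imply that this value is a constant fraction of the congestion cost of the grand coalition. We determine how far these three results extend to jobs with release dates.

For nonpreemptive schedules and total completion time, we show that the least core value of a game with $n$ agents cannot be approximated within $n^{1-\epsilon}$, for any fixed $\epsilon>0$, unless P = NP. It can be approximated within $6n$. We also construct such games whose congestion cost is $\Omega(\sqrt{\log n})$ times their least core value, and prove that this order of growth is the largest possible.

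For preemptive schedules and weighted mean busy times, where costs are supermodular, the constant fraction and the FPTAS both survive. However, finding a least core allocation is NP-hard with only two distinct release dates.

## 1 Introduction

Suppose that several agents each own a job, and that an authority would like them to share one machine. Sharing makes jobs wait, so a group of agents may prefer a machine of its own. The authority can prevent this by charging for additional machines. How large must the charge be, and can it be computed?

Cooperative game theory makes these questions precise. Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents, and let $v(S)$ be the cost of the coalition $S\subseteq N$. For a vector $x$, write $x(S)=\sum_{j\in S}x_j$. The *least core value* of the game $(N,v)$ is
$$z^*=\min\{z:\ x(N)=v(N),\ \ x(S)\le v(S)+z\ \text{ for all } S\ne\emptyset,N\}.$$
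The optimal vectors $x$ form the *least core* (Maschler et al. 1979). The vectors that are feasible with $z=\rho z^*$ form the *$\rho$-approximate least core*. A *$\rho$-approximation algorithm* returns a number in $[z^*,\rho z^*]$ in polynomial time. We compare $z^*$ with the *congestion cost*
$$D=v(N)-\sum_{j\in N}v(\{j\}).$$

Schulz and Uhan (2009; see also 2013) analyzed the game in which $v(S)$ is the minimum total weighted completion time of $S$ and all jobs are available at time zero. They found an explicit least core allocation, and showed that $z^*$ is NP-hard to compute but admits an FPTAS. Their formula for $z^*$ implies $D/4\le z^*\le D/2$.

They also mention two models in which job $j$ has a release date $r_j\ge0$ in addition to its processing time $p_j>0$. These models are our subject.

- In a **nonpreemptive game**, $v(S)$ is the optimal value of $1\,|\,r_j\,|\sum C_j$ on $S$. They note that these costs need not be supermodular.
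- In a **preemptive game**, $v(S)$ is the optimal value of $1\,|\,r_j,\mathrm{pmtn}\,|\sum w_jM_j$ on $S$. Here $w_j\ge0$, and the mean busy time $M_j$ is the average of the times at which $j$ is in process. They prove that these costs are supermodular.

The following table summarizes our results.

| | No release dates (Schulz and Uhan) | Preemptive games | Nonpreemptive games |
|---|---|---|---|
| Worst ratio $D/z^*$ | at most 4 | at most 4 | $\Theta(\sqrt{\log n})$ |
| Approximating $z^*$ | FPTAS | FPTAS | factor $6n$; NP-hard within $n^{1-\epsilon}$ |

We also prove that finding a least core allocation of a preemptive game is NP-hard. This answers a question about supermodular cost games left open by Schulz and Uhan (2009).

For preemptive games, the previous guarantees were the constant factors that hold for all supermodular cost games. Better algorithms for submodular maximization (Buchbinder et al. 2015) can lower such constants, but the general class has no approximation scheme unless P = NP (Schulz and Uhan 2009, Corollary 3.2).

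For nonpreemptive games, we know of no earlier bounds of either kind. The closest work is that of Kellerer et al. (1999) on total flow time, which they show to be approximable within $O(\sqrt n)$ and NP-hard to approximate within $n^{1/2-\epsilon}$. We borrow their device of separating a 3-Partition instance by streams of short jobs. The least core value turns out to be much harder, because it is insensitive to the flow time of long jobs that neither wait nor delay others.

Three other known ideas appear in our proofs:

- the stopping argument of John and Nirenberg (1961);
- dynamic programming over blocks of a preemptive schedule, in the manner of Lawler (1990);
- reading the answer to Partition from a least core allocation, as Elkind et al. (2009) do for weighted voting games.

**Organization of this work.** Section 2 relates the least core to the delays in a single schedule. Section 3 determines the approximability of the least core value of nonpreemptive games. Section 4 contains the $\sqrt{\log n}$ construction and the matching bound. Section 5 treats preemptive games.

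## 2 Delays and the least core

Define $d(S)=v(S)-\sum_{j\in S}v(\{j\})$, so that $D=d(N)$. Replacing $v$ by $d$ translates the least core and leaves $z^*$ unchanged, so we work with $d$ throughout. When discussing algorithms, we assume integer data.

The *delay* of job $j$ in a nonpreemptive schedule is $\sigma_j-r_j$, where $\sigma_j$ is its start time. In a preemptive game, its delay is $w_j(M_j-r_j-p_j/2)$. In both cases delays are nonnegative, and $d(S)$ is the minimum total delay of a schedule for $S$.

Summing the constraints for singletons gives $z^*\ge D/n\ge0$. We may therefore include the constraints for $\emptyset$ and $N$ in the definition of $z^*$. Summing the constraints for a coalition and its complement gives
$$2z^*\ge D-d(S)-d(N\setminus S)\qquad\text{for all }S\subseteq N. \tag{2.1}$$

For the vector $T$ of delays in a feasible schedule for $N$, let
$$G(T)=\max_{S\subseteq N}\{T(S)-d(S)\}.$$
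This is the largest total delay that a coalition can save by leaving that schedule. Part (b) of the next lemma uses the argument of Schulz and Uhan (2009, Theorem 3.3).

**Lemma 2.1.** *Let $T$ be the delay vector of a feasible schedule for $N$, in a game of either kind.*

*(a) We have $z^*\le G(T)$ and $D\ge T(N)-G(T)$.*

*(b) If the schedule is optimal, then $z^*\le G(T)\le\min\{2z^*,D\}$.*

*Proof.* Since $T(N)\ge D$, lowering one coordinate of $T$ gives a vector $x\le T$ with $x(N)=D$. It satisfies $x(S)-d(S)\le G(T)$ for every $S$, so $z^*\le G(T)$. Taking $S=N$ in the definition of $G(T)$ completes (a).

For an optimal schedule, $T(N)=D$, and hence $G(T)\le D$. Deleting jobs preserves feasibility, so $d(N\setminus S)\le T(N\setminus S)$. Now (2.1) gives $2z^*\ge T(S)-d(S)$. ∎

## 3 Complexity and approximation without preemption

### 3.1 Computational complexity

**Theorem 3.1.** *Unless P = NP, for no fixed $\epsilon\in(0,1)$ is there an $n^{1-\epsilon}$-approximation algorithm for the least core value of nonpreemptive games. This holds even for polynomially bounded integer data.*

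*Proof.* An instance of 3-Partition consists of $3m$ integers in $(B/4,B/2)$ with sum $mB$. It asks whether they can be divided into $m$ groups of sum $B$. This is NP-hard even when $B$ is polynomially bounded in $m$ (Garey and Johnson 1979). Set
$$Y=3m^2(B+1),\qquad K=(65mY)^{\lceil1/\epsilon\rceil},\qquad \beta_i=iB+\frac{i-1}4\quad(1\le i\le m).$$
We create three kinds of jobs.

- There is one *item* for each given integer. It has that processing time and is released at time 0.
- For each $i<m$ there is a *barrier* of $K$ jobs of length $1/(4K)$. They are released at the times $\beta_i+t/(4K)$, for $0\le t<K$.
- There are $K$ *long jobs* of length $K$. They are released at the times $\beta_m+tK$, for $0\le t<K$.

Thus $n=3m+mK\le4mK$. Let $A$ be the set of items. Then $d(A)\le Y$ and $d(N\setminus A)=0$.

Suppose a partition exists. Start every job outside $A$ at its release date. This leaves $m$ free intervals of length $B$ before $\beta_m$, and the items fill them. Hence $z^*\le D\le3m\beta_m\le Y$.

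Conversely, suppose some schedule has total delay less than $K/4$. Each barrier then contains a job with delay less than $1/4$. For barrier $i$, this job starts at a time $\tau_i\in[\beta_i,\beta_i+1/2)$.

A job that is released no later than some long job, but is processed after it, has delay at least $K$. Therefore all items precede the long jobs, and the long jobs run in order of release. It follows that every long job waits at least as long as the first one. So the first one starts at a time $\tau_m\in[\beta_m,\beta_m+1/4)$.

Put $\tau_0=0$. Every item is processed within one of the intervals $[\tau_{i-1},\tau_i]$, and each of these has length less than $B+1$. By integrality, each contains items of total length at most $B$, and hence exactly $B$. So a partition exists.

If there is no partition, we therefore have $D\ge K/4$, and (2.1) with $S=A$ gives
$$z^*\ge\tfrac12(K/4-Y)\ge K/16>n^{1-\epsilon}Y.$$
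The last inequality holds because $K^\epsilon>64mY$. An $n^{1-\epsilon}$-approximation algorithm would distinguish the two cases. Multiplying all times by $4K$ makes the data integral and keeps them polynomially bounded. ∎

### 3.2 Approximation by bounding the largest delay

Let $\Lambda$ be the minimum, over all nonpreemptive schedules for $N$, of the largest delay of a job. For $\theta>0$, give job $j$ the key $\kappa_j=r_j+\min\{p_j,\theta\}$. The *$\theta$-schedule* processes the jobs in nondecreasing order of keys, each as early as possible.

**Lemma 3.2.** *If $\theta>\Lambda$, then every delay in the $\theta$-schedule is at most $\theta+\Lambda$.*

*Proof.* Fix a job $j$. Let $i$ be the last job, up to and including $j$, that starts at its release date. Let $X$ consist of the jobs from $i$ through $j$. The delay of $j$ is $r_i+p(X)-p_j-r_j$. Every job in $X$ has key at least $\kappa_i$, and so is released no earlier than $r_i-\theta$.

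Let $g$ be the last job of $X$ in a schedule attaining $\Lambda$. Then $p(X)\le r_g+\Lambda+p_g-(r_i-\theta)$. It therefore suffices to show that $r_g+p_g\le r_j+p_j$.

This is clear if $g=j$. Otherwise $j$ precedes $g$ in that schedule, and
$$\kappa_g\le\kappa_j\le r_j+p_j\le r_g+\Lambda<r_g+\theta.$$
This forces $\kappa_g=r_g+p_g$, and the claim follows. ∎

**Theorem 3.3.** *There is a $6n$-approximation algorithm for the least core value of nonpreemptive games.*

*Proof.* If all jobs can start at their release dates, return 0. Otherwise $\Lambda$ is a positive integer. Compute the $\theta$-schedule for $\theta=1,2,4,\dots$ up to $2(\max_jr_j+p(N))$. Let $\Lambda'$ be the smallest maximum delay found.

One of these values of $\theta$ lies in $(\Lambda,2\Lambda]$, so $\Lambda'\le3\Lambda$ by Lemma 3.2. Considering singleton coalitions in Lemma 2.1(b) gives $\Lambda\le2z^*$. Thus $z^*\le D\le n\Lambda'\le6nz^*$, and we return $n\Lambda'$. ∎

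## 4 The size of the least core value without preemption

Without release dates, some coalition can always save a constant fraction of $D$ by leaving an optimal schedule. We now show that release dates destroy this property, and determine by how much.

**Theorem 4.1.** *Over all nonpreemptive games with $n$ agents and $D>0$, the supremum of $D/z^*$ is $\Theta(\sqrt{\log n})$.*

In particular, once $v(N)$ is known, it determines $z^*$ within a factor of $O(\sqrt{\log n})$. The polynomial factor in Theorem 3.1 therefore comes from the difficulty of evaluating the grand coalition. We prove the two halves of Theorem 4.1 in turn.

### 4.1 Games in which no coalition can save much

We schedule jobs in the gaps of a Cantor-like set, and place one unit of mass on the set itself. Apart from a small error, a job can start earlier only by covering mass in proportion to the time it saves. No two jobs on one machine cover the same mass, so the savings of every coalition are bounded. Meanwhile, each stage of the construction adds a constant to the total delay.

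**Proposition 4.2.** *For every integer $m\ge1$ and every $n\ge2^{m^2}$, there is a nonpreemptive game with $n$ agents such that $z^*\le9/2$ and $D\ge m/4-9/2$.*

*Proof.* The construction has stages $\ell=1,\dots,m$. Stage $\ell$ begins with a collection of intervals of equal length, called *blocks*. Their total length is $1/k$, where $k=2^{\ell-1}$. The only block of stage 1 is $[0,1)$.

Divide each block $[a,a+b)$ of stage $\ell$ into $2k^2$ *cells* of length $u=b/(2k^2)$. Group the cells from left to right as
$$\text{wall }1,\ \text{gap }1,\ \text{wall }2,\ \text{gap }2,\ \dots,\ \text{wall }k,\ \text{gap }k.$$
Each wall has $k$ cells, and gap $j$ has $2j-1$ cells. The walls and the gaps thus have $k^2$ cells each. The individual wall cells are the blocks of stage $\ell+1$.

For $j=1,\dots,k$, create a job with release date $a$ and processing time $(2j-1)u$, and schedule it in gap $j$. Gaps from all stages are disjoint, so this schedule is feasible.

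Stage $\ell$ has $2^{(\ell-1)(\ell-2)}$ blocks and $2^{(\ell-1)^2}$ jobs. Hence there are at most $2^{m^2}$ jobs in all. To reach exactly $n$, add jobs that run one after another after time 1, each starting at its release date. Let $T$ be the delay vector of the resulting schedule.

*Total delay.* Job $j$ of a block waits for at least $j$ walls, so its delay is at least $jku$. The block contributes at least $k^3u/2=kb/4$, and the stage contributes at least $1/4$. Hence $T(N)\ge m/4$.

*Savings of one job.* Let $\nu$ be the uniform probability measure on the union of the wall cells of stage $m$. All wall cells of stage $\ell$ have the same mass, and their total length is $1/(2k)$. Each therefore has mass $2ku$.

Consider job $j$ of a block of stage $\ell$, and let $\sigma$ be its start time in our schedule. We claim that
$$\sigma-t\le\tfrac32\,\nu\big([t,t+(2j-1)u)\big)+3ku\qquad\text{for every }t\ge a. \tag{4.1}$$
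We may assume $t<\sigma$. Then $t$ lies in wall $i$ or gap $i$ for some $i\le j$. A wall and a gap together have at most $3k$ cells, so $\sigma-t\le3ku(j-i+1)$. It remains to show that the interval in (4.1) contains at least $j-i$ whole wall cells of stage $\ell$.

Suppose $j>i$. If the interval reaches gap $i+1$, it contains all $k$ cells of wall $i+1$. Otherwise it contains at least $2j-2$ whole cells, of which at most $2i-1$ are gap cells. This leaves at least $2(j-i)-1\ge j-i$ wall cells, and proves (4.1).

*Savings of a coalition.* Take any schedule for any coalition $S$, and sum (4.1) over its jobs, with $t$ equal to the new start time. The added jobs save nothing and can be ignored. Processing intervals are disjoint, so the terms involving $\nu$ sum to at most $3/2$.

The terms $3ku$ sum to at most $3b/2$ per block, and thus to at most $3/(2k)$ per stage. Over all stages they sum to at most 3. Hence $G(T)\le9/2$, and Lemma 2.1(a) gives both bounds. ∎

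Taking $m=\lfloor\sqrt{\log_2n}\rfloor$ proves the lower bound in Theorem 4.1.

### 4.2 Finding a coalition with large savings

Fix an optimal schedule with start times $\sigma_j$ and delay vector $T$. Write $G=G(T)$, and let
$$s=\left\lceil\sqrt{\log_2n+3}\,\right\rceil.$$
By Lemma 2.1(b), it suffices to prove $D=O(sG)$. Let $U$ be the union of the intervals $[r_j,\sigma_j]$ over the jobs with $T_j>0$. For a set of times, $|\cdot|$ denotes its total length.

**Lemma 4.3.** $|U|\le3G$.

*Proof.* Choose a minimal subfamily of these intervals that covers $U$. List its jobs as $j_1,j_2,\dots$ by increasing release date. By minimality, their start times also increase, and $\sigma_{j_t}<r_{j_{t+2}}$. Consequently,
$$r_{j_t}+p_{j_t}\le\sigma_{j_{t+1}}<r_{j_{t+3}}.$$
So the jobs whose indices $t$ lie in one residue class modulo 3 can all start at their release dates. One of the three classes has total delay at least $|U|/3$. ∎

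From now on, discard the jobs with $T_j<D/(2n)$. For each remaining job, define its *scale* $h_j$ as the integer power of two satisfying $8h_j\le T_j<16h_j$. All scales lie among $s^2$ consecutive powers of two, and
$$D\le32\sum_jh_j. \tag{4.2}$$

A *dyadic interval* has the form $[ih,(i+1)h)$, where $i$ is an integer and $h$ is an integer power of two. Any two dyadic intervals are nested or disjoint. The *window* $I_j$ of job $j$ is the first dyadic interval of length $h_j$ that begins at or after $r_j$.

We have $I_j\subseteq[r_j,r_j+2h_j)\subseteq U$. A job that starts in its window saves more than $h_j$. Therefore,
$$h(A)\le G\quad\text{whenever $A$ has a schedule with every job inside its window.} \tag{4.3}$$

If $I_j$ is contained in a dyadic interval $J=[a,a+|J|)$, then $[\sigma_j,\sigma_j+\min\{p_j,h_j\})$ is contained in $[a,a+17|J|)$. These pieces of the schedule are disjoint, so
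$$\sum_{j:\,I_j\subseteq J}\min\{p_j,h_j\}\le17|J|. \tag{4.4}$$

Call job $j$ *short* if $p_j\le h_j$. Define the *load* and the *depth* of a window $I$ by
$$\delta(I)=\frac1{|I|}\sum_{j\text{ short}:\ I_j=I}p_j,\qquad \Delta(I)=\sum_{\text{windows }J\supseteq I}\delta(J).$$
By (4.4), $\delta(I)\le17$. Call a window *crowded* if it is the window of at least $2^{s+7}$ short jobs. Put $\lambda=153s$, and partition the jobs as follows.

- $N_1$ contains the jobs that are not short.
- $N_2$ contains the short jobs with crowded windows.
- $N_3$ contains the other short jobs whose windows have depth at most $\lambda$.
- $N_4$ contains the rest.

The maximal windows are disjoint subsets of $U$. Applying (4.4) to them and using Lemma 4.3, we obtain
$$h(N_1)\le17|U|\le51G. \tag{4.5}$$

Most jobs of a crowded window are very short. This allows us to reschedule $s$ scales together.

**Lemma 4.4.** $h(N_2)\le128sG$.

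*Proof.* From a crowded window $I$ with $k$ short jobs, keep the $\lfloor k/64\rfloor\ge k/128$ shortest. Their total length is at most $\delta(I)|I|/64$. Each has length at most $17|I|/(k/2)\le2^{-s-1}|I|$.

Divide the scales into $s$ bands of $s$ consecutive powers of two. Fix a band with smallest value $b$. Every kept job in this band has length at most $b/2$.

Regard the dyadic intervals of length $b$ as bins. Assign the kept jobs of the band to bins inside their windows, in nondecreasing order of scale. When a job with window $I$ is considered, every job already assigned to a bin inside $I$ has its window inside $I$. By (4.4), these jobs have total length at most $17|I|/64$. Some bin inside $I$ is therefore at most half full, and the job fits there.

By (4.3), the scales of the kept jobs in each band sum to at most $G$. Summing over the bands proves the lemma. ∎

For windows of small depth, a random placement suffices.

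**Lemma 4.5.** $h(N_3)\le8(\lambda+17)G$.

*Proof.* For $j\in N_3$, round $p_j$ up to an integer power of two $q_j$. Then $q_j\le\min\{2p_j,h_j\}$. Select each job independently with probability $\alpha=1/(4(\lambda+17))$. Independently, give each selected job a uniformly random dyadic interval $K_j\subseteq I_j$ of length $q_j$.

A selected job *survives* if its interval is contained in no interval of another selected job. The surviving intervals are disjoint, so (4.3) applies to the survivors.

Condition on $j$ being selected, and choose a uniformly random point $X$ in $K_j$. This point is uniform in $I_j$ and independent of the choices for the other jobs. If $j$ does not survive, another selected interval contains $X$. The probability of this is at most
$$\alpha\sum_{i\in N_3}\frac{q_i}{h_i}\cdot\frac{|I_i\cap I_j|}{|I_j|}
\le2\alpha\Big(\Delta(I_j)+\sum_{J\subsetneq I_j}\delta(J)\frac{|J|}{|I_j|}\Big)
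\le2\alpha(\lambda+17)=\frac12.$$
Each job thus survives with probability at least $\alpha/2$. Taking expectations in (4.3) completes the proof. ∎

Finally, deep windows occupy an exponentially small part of $U$.

**Lemma 4.6.** $h(N_4)\le384G$.

*Proof.* Let $\varphi(t)=\sum_{I\ni t}\delta(I)$, where the sum is over windows. For $y\ge0$, let $E_y=\{t:\varphi(t)>y\}$. This set is the disjoint union of the maximal windows of depth greater than $y$.

Each such window $I$ has $\Delta(I)\le y+17$. On $I$, the function $\varphi-\Delta(I)$ is nonnegative and, by (4.4), has average at most 17. It therefore exceeds 34 on at most half of $I$. Hence $|E_{y+51}|\le|E_y|/2$. Since $E_0\subseteq U$, we get $|E_\lambda|\le8^{-s}|U|$.

All windows of jobs in $N_4$ lie in $E_\lambda$. Distinct windows of the same scale are disjoint, and each belongs to fewer than $2^{s+7}$ of these jobs. Thus
$$h(N_4)\le2^{s+7}s^2\,8^{-s}|U|\le128|U|\le384G.\qquad∎$$

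*Proof of Theorem 4.1.* Inequalities (4.2) and (4.5), together with Lemmas 4.4–4.6, give $D=O(sG)$. Since $G\le2z^*$, we have $D/z^*=O(\sqrt{\log n})$. Proposition 4.2 gives the matching lower bound. ∎

The next example shows that the theorem depends on the weights being equal.

**Example 4.7.** Consider $1\,|\,r_j\,|\sum w_jC_j$, with delays $w_j(\sigma_j-r_j)$. The arguments of Section 2 apply unchanged. For $M>1$, let $p_j=2M^j$, $r_j=M^n-M^j$ and $w_j=M^{-j}$.

Any job that starts before time $M^n$ is still running at that time, so at most one job does so. Every other job has delay at least 1. Hence $d(S)\ge|S|-1$.

Processing the jobs in index order from time $M^n$ gives each a delay of at most $1+2/(M-1)$. So $D\ge n-1$, while $z^*\le1+2n/(M-1)$ by Lemma 2.1(a). For large $M$, the elementary bound $D/z^*\le n$ is nearly attained.

## 5 The supermodular case: preemptive games

Write $\rho_j=w_j/p_j$. Index the jobs so that $\rho_1\ge\dots\ge\rho_n$, and set $\rho_{n+1}=0$ and $[k]=\{1,\dots,k\}$. The *priority schedule* of a coalition always processes its released, unfinished job of smallest index. This schedule minimizes $\sum w_jM_j$ (Goemans et al. 2002), so $d(S)$ can be computed in polynomial time.

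### 5.1 The size of the least core value

Call a schedule *non-idling* if the machine works whenever a released job is unfinished. All non-idling schedules for $S$ are busy at the same times. They therefore share the same value of
$$q(S)=\sum_{j\in S}p_j(M_j-r_j-p_j/2).$$
Let $\prec$ order $N$ by release date, with ties broken arbitrarily. Evaluating $q$ on the first-come, first-served schedule gives
$$q(S)=\sum_{j\in S}p_jW_j(S),\qquad W_j(S)=\max_{i\preceq j}\big\{p(\{l\in S:i\preceq l\prec j\})-(r_j-r_i)\big\}. \tag{5.1}$$
The restriction of the priority schedule to $S\cap[k]$ is non-idling for that set. Summation by parts yields
$$d(S)=\sum_{k=1}^n(\rho_k-\rho_{k+1})\,q(S\cap[k]). \tag{5.2}$$

**Theorem 5.1.** *Every preemptive game satisfies $D/4\le z^*\le D$.*

*Proof.* The upper bound is in Lemma 2.1. For disjoint sets $A$ and $A'$, we have $W_j(A)+W_j(A')\le W_j(A\cup A')$. To see this, evaluate the maximum on the right at the earlier of the two maximizers on the left.

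Let $R$ be a uniformly random subset of $N$. By symmetry, $\mathbb E\,W_j(R\cap[k])\le W_j([k])/2$. The value $W_j(R\cap[k])$ is independent of whether $j\in R$. By (5.1) and (5.2), $\mathbb E\,d(R)\le D/4$. Averaging (2.1) over $S=R$ gives $2z^*\ge D/2$. ∎

### 5.2 Computational complexity

With a single release date, $d$ is the delay function of the games of Schulz and Uhan, and their formula gives a least core allocation. A second release date is enough to make this problem hard.

**Theorem 5.2.** *Finding a least core allocation of a preemptive game is NP-hard, even with two distinct release dates and $w_j=p_j$ for all $j$.*

*Proof.* We reduce from Partition (Garey and Johnson 1979). Given positive integers with sum $2B$, create a set $A$ of jobs with these lengths, released at time 0. Add a job $c$ of length $H=48B^2$, released at time $B$. Set $w_j=p_j$ for all jobs. By (5.1) and (5.2), for $S\subseteq A$,
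$$d(S)=\sum_{\{i,j\}\subseteq S}p_ip_j,\qquad d(S\cup\{c\})=d(S)+H\max\{p(S)-B,0\}.$$
Put $Q=d(A)\le2B^2$. Then $D=Q+HB$.

For $0\le\beta\le1/2$, consider the allocation $y_j=\beta Hp_j$ for $j\in A$, and $y_c=(1-2\beta)HB+Q$. It satisfies $y(N)=D$. For every $S\subseteq A$,
$$y(S)-d(S)\le2\beta HB,$$
$$y(S\cup\{c\})-d(S\cup\{c\})\le Q+H\big((1-\beta)B-\beta\,|p(S)-B|\big).$$
Now let $x$ be any least core allocation.

Suppose $A$ splits into sets $A_1$ and $A_2$ of total length $B$ each. Taking $\beta=1/3$ shows that $z^*\le2HB/3+Q$. The constraints for $A_1\cup\{c\}$ and $A_2\cup\{c\}$ together give $D+x_c\le Q+2z^*$. Hence
$$x_c\le HB/3+4B^2.$$

Suppose there is no such split. Then $|p(S)-B|\ge1$ for all $S\subseteq A$. Taking $\beta=B/(3B+1)$ shows that
$$z^*\le\frac{2HB^2}{3B+1}+Q\le\frac{2HB}3-\frac H6+Q.$$
The constraint for $A$ reads $HB-x_c\le z^*$. Hence
$$x_c\ge HB/3+6B^2.$$
The single coordinate $x_c$ therefore decides the instance. ∎

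### 5.3 An approximation scheme

We first approximate the largest violation of a core constraint, with an additive error.

**Lemma 5.3.** *Given a preemptive game, $x\in\mathbb Q^N$ and a rational $\gamma>0$, one can find a coalition that maximizes $x(S)-d(S)$ up to an additive error of $\gamma$. The running time is polynomial in the input size and $(\|x\|_1+D)/\gamma$.*

*Proof.* Let $\eta=\gamma/(2n^2)$. A *$k$-label* is a triple $(a,t,\pi)$, where $a$ is a release date, $t\ge a$, and $\pi$ is a multiple of $\eta$. It is stored with a set $S\subseteq[k]$ and a feasible schedule for $S$ such that:

- all jobs of $S$ are released and processed in $[a,t)$;
- $x(S)$ minus the total delay of the schedule is at least $\pi$.

The 0-labels are the empty labels $(a,a,0)$.

*Forming labels.* Every $(k-1)$-label is a $k$-label. To include job $k$, take a sequence of $(k-1)$-labels $(a_i,t_i,\pi_i)$, $i=1,\dots,g$, with strictly increasing starts and $a_1\le r_k$. Replace $t_1$ by $\max\{t_1,r_k\}$, and require $t_i\le a_{i+1}$ for all $i<g$.

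Process job $k$ as early as possible outside these intervals. Its remaining length during interval $i$ is $y_i$, where
$$y_1=p_k,\qquad y_{i+1}=\max\{y_i-(a_{i+1}-t_i),0\}.$$
Each period of waiting postpones all of its remaining work. Its delay is therefore
$$\rho_kp_k(t_1-r_k)+\sum_{i=2}^g\rho_ky_i(t_i-a_i). \tag{5.3}$$
Round $x_k$ down, and each term of (5.3) up, to a multiple of $\eta$. Let $\pi$ be $\sum_i\pi_i$, plus the rounded $x_k$, minus the rounded delay terms. The job sets of the $g$ labels are disjoint, because their release dates lie in disjoint intervals. Thus $(a_1,t_g+y_g,\pi)$ is a $k$-label.

*Keeping few labels.* Decreasing any $t_i$ or $y_i$ preserves feasibility. It also cannot increase any later remaining length, any delay term, or the final endpoint. So for each $k$, $a$ and $\pi$, we keep only a label with the smallest $t$.

We generate the sequences from left to right in the same manner. A partial sequence is indexed by $a_1$, the start of its next label, and its accumulated rounded value. For each index we keep only the smallest remaining length of job $k$.

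We discard all values below $-\|x\|_1-D-\gamma$, and no value exceeds $\|x\|_1$. All times are integers no larger than $\max_jr_j+p(N)$. The tables can therefore be computed within the stated time. Finally, we use weighted interval scheduling to choose $n$-labels with disjoint intervals and maximum total value, and return the union of their job sets.

*Accuracy.* Let $S^*$ be a maximizer. Build its priority schedule by inserting jobs in index order, maintaining a partition of the busy time into blocks. When job $k$ is inserted, merge it with all blocks that meet $[r_k,C_k)$. If none of them contains $r_k$, put the empty block at $r_k$ first.

This is exactly the operation above, without rounding. Each job causes at most $n+1$ roundings, so the total loss is at most $n(n+1)\eta\le\gamma$. Since $d(S^*)\le D$, no intermediate value falls below the cutoff.

By induction and the monotonicity noted above, each block has a stored label with the same start, no later endpoint, and at least the block's rounded value. The returned coalition thus has value at least $x(S^*)-d(S^*)-\gamma$. ∎

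We combine this lemma with the following form of the ellipsoid method (Schulz and Uhan 2009, Theorem A.6; see also Grötschel et al. 1988). Let $K$ and $\bar K$ be rational polytopes, where $K$ is defined by inequalities of polynomial encoding length. Suppose that, for any given point, one can in polynomial time either assert that it lies in $\bar K$ or separate it from $K$. Then one can in polynomial time either find a point of $\bar K$ or conclude that $K$ is empty.

**Theorem 5.4.** *For preemptive games and $\epsilon\in(0,1)$, one can compute a number in $[z^*,(1+\epsilon)z^*]$ and an allocation in the $(1+\epsilon)$-approximate least core, in time polynomial in the input size and $1/\epsilon$.*

*Proof.* If $D=0$, return the value 0 and the zero allocation. Otherwise let $\gamma=\epsilon D/8$, and define
$$P_z=\{x:\ x(N)=D,\ \ x(S)\le d(S)+z\text{ for all }S\subseteq N\}.$$

Fix $z\in(0,2D]$ and a point $x$. First check the equation and the singleton constraints of $P_z$. If they hold, then $\|x\|_1\le4nD$, and Lemma 5.3 runs in polynomial time. Either its coalition violates a constraint of $P_z$, or $x\in P_{z+\gamma}$. The ellipsoid method therefore finds a point of $P_{z+\gamma}$ or concludes that $P_z$ is empty.

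Try $z=\gamma,2\gamma,\dots$ until a point $x$ is found. This happens for some $z\le z^*+\gamma\le2D$, after $O(1/\epsilon)$ trials. By Theorem 5.1,
$$z^*\le z+\gamma\le z^*+2\gamma\le(1+\epsilon)z^*.$$
Return $z+\gamma$ and $x$. ∎

Unless P = NP, neither output can be made exact in polynomial time. For the allocation this is Theorem 5.2. For the value it already holds without release dates (Schulz and Uhan 2009, Theorem 4.4).

## 6 Conclusion

We have determined which least core results for single-machine scheduling games extend to release dates. With preemption and weighted mean busy times, the least core value remains a constant fraction of the congestion cost and still has an FPTAS, although exact allocations become NP-hard to find. Without preemption and with unit weights, the best polynomial-time approximation factor is essentially linear in $n$, unless P = NP. In that model, the worst ratio of congestion cost to least core value is $\Theta(\sqrt{\log n})$.

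Two questions remain. First, does the least core value of a nonpreemptive game admit an approximation scheme when an optimal schedule for the grand coalition is supplied? Theorem 3.1 does not cover that setting. Second, what is the best approximation factor when jobs are subject to precedence constraints?
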